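# Phase Retrieval with Few-Edge Masks: The Exact Small-Noise Amplification Exponent for Gaussian Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—A few slits or knife edges are enough for a convex program to recover almost every signal from masked Fourier magnitudes. We determine how much such masks amplify noise. We consider one-dimensional complex Gaussian signals of length $n$, with additive Gaussian measurement noise and a fixed total exposure. Suppose all masks are constant on each of $K$ intervals, with $K\ge2$ fixed. We show that, with high probability, the best achievable amplification of the mean square error in the small-noise limit is $n^{1/(2K-1)+o(1)}$. For a single edge this is $n^{1/3+o(1)}$. The lower bound holds for every estimator, any number of masks, and any fixed placement of the edges. It is attained by $K(K+1)/2$ explicit slits, using a semidefinite program and one least-squares step, whenever the noise level is below a fixed negative power of $n$. For larger noise, we give $2K-1$ slits and a direct estimator with amplification at most $n^{1/(K-1)}$, up to logarithmic factors.**

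***Index Terms*—phase retrieval, masked signals, semidefinite programming, Cramér–Rao bound, Schur algorithm**

## I. Introduction

A detector in the far field of an object records the squared modulus of its Fourier transform [2]. One such pattern does not determine a one-dimensional signal, so it is common to record several, with different masks placed against the object. Lifting [3] then turns recovery into a semidefinite program. Guarantees for this program are of two kinds.

*(i) Random masks*: Candès, Li and Soltanolkotabi [4] proved exact recovery from $O(\log^4 n)$ masks with independent entries. This was reduced to $O(\log^2n)$ by Gross, Krahmer and Kueng [5], and to $O(\log n)$ by Huang and Li [6]. Cai, Jin, Wu and Xia [7] showed that $O(\log n)$ such masks amplify noise only polylogarithmically. Each mask, however, has on the order of $n$ edges.

*(ii) Simple masks*: Jaganathan, Eldar and Hassibi [1] pointed out that random masks are hard to build. They proved that two or five specific slits suffice for almost all signals. Their stability constant, proved for the two-mask design, depends on $\|\mathbf x\|_1$ and $|x[0]|$, and they note that it is not tight. Jaganathan and Hassibi [8] proved generic exact recovery from the three masks produced by one knife edge, and examined noise numerically. Their setting is equivalent to vectorial phase retrieval [9]. Error formulas are also available for holography with a known reference [10]; here no part of the signal is known.

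These results leave open the question that decides between the two approaches: how much accuracy is lost by using simple masks?

In this work, we answer it for Gaussian signals under additive Gaussian noise. If the masks have $K-1\ge1$ edge positions in total, the optimal small-noise amplification is

$$n^{\frac1{2K-1}+o(1)}.$$

Thus a bounded number of edges can never match random masks, whatever the algorithm. On the other hand, for every $\epsilon>0$, a fixed set of slits has amplification at most $n^\epsilon$. The two masks of [1] have amplification at least $n^{1/2-o(1)}$. The three masks of [8], with the edge in the middle, have amplification $n^{1/3+o(1)}$, which is optimal for one edge. We are not aware of an earlier determination of this growth rate for such masks.

The lower bound combines subharmonicity with a log-determinant potential of the kind used in stochastic regression [13]. The upper bound starts from the $\bar\partial$ approach to the corona theorem [14]. We evaluate the resulting integral with the generalized Schur algorithm [15], whose parameters turn out to be independent for Gaussian input. This step is in the spirit of the reduction of Gaussian matrices in [16], and it uses the Möbius invariance of Gaussian power series [17].

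Section II defines the model and the estimator. Section III states the results, and Section IV concludes. All proofs are in the Appendix.

## II. Convex Formulation and Noise Amplification

Let $\mathbb T$ be the unit circle and $\mathbb D$ the unit disc. We write $\langle f\rangle_r$ for the mean of $f$ on $|z|=r$, and omit $r$ when $r=1$. Pointwise Euclidean and Frobenius norms are denoted by $|\cdot|$, and $\|f\|^2=\langle|f|^2\rangle$. The operator $P_-$ keeps the negative powers of $z$, and $P_+=I-P_-$. A superscript $+$ denotes a pseudoinverse. The error of an estimate is $\operatorname{dist}(\hat{\mathbf x},\mathbf x)=\min_\alpha\|\hat{\mathbf x}-e^{\mathrm i\alpha}\mathbf x\|$.

A signal $\mathbf x\in\mathbb C^n$ is *Gaussian* if its entries are independent $\mathcal{CN}(0,1)$ variables. For nonzero masks $d_1,\dots,d_L\in\mathbb C^n$, put $X_l(z)=\sum_jd_l[j]x[j]z^j$. Knowing the $2n$ Fourier magnitudes for mask $l$ is equivalent to knowing the trigonometric polynomial $|X_l|^2$ on $\mathbb T$. For Hermitian $\mathbf Z$, define

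$$\mathcal A_l(\mathbf Z)=\frac1{\|d_l\|_2}\sum_{i,j}d_l[i]\overline{d_l[j]}\,Z_{ij}\,z^{i-j},\qquad\mathcal A=(\mathcal A_1,\dots,\mathcal A_L).$$

We observe

$$\mathbf y=\mathcal A(\mathbf x\mathbf x^*)+\sigma\boldsymbol\nu. \tag{1}$$

Here $\nu_1,\dots,\nu_L$ are independent standard Gaussian vectors in the space of real trigonometric polynomials of degree less than $n$. Each autocorrelation entry therefore has noise variance $\sigma^2\|d_l\|_2^2$. This is proportional to the mean transmitted energy, as it is for photon noise. For an open mask, $\sigma$ is the relative noise in one intensity sample, up to a constant.

Scaling a mask changes its exposure. We call a family of masks a *design* if it respects the total exposure budget

$$\sum_l\|d_l\|_\infty^2\le1. \tag{2}$$

Our estimator has two convex steps. First solve

$$\text{minimize }\ \|\mathcal A(\mathbf Z)-\mathbf y\|\quad\text{subject to }\ \mathbf Z\succcurlyeq0, \tag{3}$$

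and let $\mathbf x_0\mathbf x_0^*$ be a best rank-one approximation of a minimizer. With $\mathcal D_{\mathbf u}\mathbf h=\mathcal A(\mathbf h\mathbf u^*+\mathbf u\mathbf h^*)$, take the least-squares step

$$\hat{\mathbf x}=\mathbf x_0+\mathcal D_{\mathbf x_0}^+\big(\mathbf y-\mathcal A(\mathbf x_0\mathbf x_0^*)\big). \tag{4}$$

The real-linear map $\mathcal D_{\mathbf x}$ annihilates $\mathrm i\mathbf x$. Let $J$ be the quadratic form $\|\mathcal D_{\mathbf x}\mathbf h\|^2$ on the real orthogonal complement $(\mathrm i\mathbf x)^\perp$. The *noise amplification* of the design at $\mathbf x$ is

$$\Lambda(\mathbf x)=\frac1n\operatorname{tr}J^{-1},$$

with $\Lambda=\infty$ if $J$ is singular. Then $\sigma^2n\Lambda$ is the Cramér–Rao bound; see [11] for such bounds in phase retrieval. It also constrains biased estimators. By the local asymptotic minimax theorem [12, Ch. 8], every estimator and every neighborhood $U$ of $\mathbf x$ satisfy

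$$\liminf_{\sigma\to0}\ \sup_{\mathbf u\in U}\ \frac{\mathbb E_{\mathbf u}\operatorname{dist}^2(\hat{\mathbf x},\mathbf u)}{n\sigma^2}\ge\Lambda(\mathbf x).$$

## III. Mask Design for Stable Recovery

Let $0=n_0<n_1<\dots<n_K=n$. The $k$th *cell* is $\{n_{k-1},\dots,n_k-1\}$, and its length is $m_k$. A design is *on this partition* if every mask is constant on each cell. The constants may be arbitrary complex numbers. A *slit* is the indicator of an interval.

**Theorem III.1.** *Fix a partition into $K\le\log n$ cells. Let $M\le2K$ be the number of samples that are first or last in their cell. For Gaussian $\mathbf x$, with probability $1-O(1/\log n)$, every design on this partition satisfies*

$$\Lambda(\mathbf x)\ge\frac{n^{1/(M-1)}}{\log^Cn}\ge\frac{n^{1/(2K-1)}}{\log^Cn},$$

*where $C$ is an absolute constant.*

The number of masks is unrestricted, and their values may even depend on $\mathbf x$. The theorem shows that polylogarithmic amplification requires $\Omega(\log n/\log\log n)$ edges. For the two masks of [1], the cells are $\{0\}$ and $\{1,\dots,n-1\}$, so $M=3$.

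Now let $n=Km$ and $n_k=km$. The *uniform design* consists of the $L=K(K+1)/2$ slits that are unions of consecutive cells, each multiplied by $L^{-1/2}$. For $K=2$, these are the masks of [8] with a central edge.

**Theorem III.2.** *Fix $K\ge2$ and $\epsilon>0$. For Gaussian $\mathbf x$ and the uniform design, with probability tending to one as $m\to\infty$,*

$$\Lambda(\mathbf x)\le n^{\frac1{2K-1}+\epsilon}.$$

**Theorem III.3.** *In the setting of Theorem III.2, there is a constant $C_0=C_0(K)$ with the following property. With probability tending to one over $\mathbf x$ and $\boldsymbol\nu$, the estimator (3)–(4) satisfies*

$$\frac{\operatorname{dist}^2(\hat{\mathbf x},\mathbf x)}{\|\mathbf x\|^2}\le\sigma^2\,n^{\frac1{2K-1}+\epsilon}\qquad\text{for all }0\le\sigma\le n^{-C_0}.$$

A second design covers larger noise, with a larger exponent. Put $\rho=n^{1/(K-1)}$ and $n_k=\lfloor\rho^{k-1}\rfloor$ for $1\le k\le K$. The *geometric design* consists of the $K$ cells and the $K-1$ unions of two adjacent cells, each multiplied by $(2K-1)^{-1/2}$. Its first cell is the one-sample reference of [1], and each cell serves as the reference for the next.

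**Theorem III.4.** *Let $2\le K\le1+\log_2n$ and $0<\sigma\le1$. For Gaussian $\mathbf x$ and the geometric design, the explicit estimator (17) satisfies*

$$\frac1n\mathbb E\operatorname{dist}^2(\hat{\mathbf x},\mathbf x)\le CK^3\sigma^2n^{\frac1{K-1}}\log^2(e/\sigma),$$

*where $C$ is an absolute constant.*

## IV. Conclusion

For one-dimensional Gaussian signals, we determined the optimal small-noise amplification exponent of masks with a fixed number of edges. Equally spaced slits and convex optimization attain it. When the noise is larger than $n^{-C_0}$, we have proved only the exponent $1/(K-1)$, and the optimal exponent in that range remains open. So does the corresponding question for images.

## V. Appendix

For each cell, define

$$B_k(z)=\sum_{j<m_k}x[n_{k-1}+j]z^j,\qquad B_k^\#(z)=\sum_{j<m_k}\overline{x[n_k-1-j]}\,z^j.$$

On $\mathbb T$, we have $B_k^\#=z^{m_k-1}\overline{B_k}$. Put $\mathbf B=(B_k)_k$ and $\mathbf F=(\mathbf B,\mathbf B^\#)$, both column vectors. We identify any other vector in $\mathbb C^n$ with its column of cell polynomials in the same way.

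Bernstein's inequality states that $\|f'\|_\infty\le(\deg f)\|f\|_\infty$. Together with Gaussian tail bounds on a grid, it shows that with probability $1-O(1/n)$,

$$\max_j|x[j]|^2\le C\log n,\qquad\|B_k\|_\infty^2\le Cm_k\log n\ \text{ for all }k. \tag{5}$$

Constants $c,C$ may change from line to line. They are absolute in Appendices A and D. They may depend on $K$ and $\epsilon$ in Appendix B, and on $K$ in Appendix C. In Appendices A–C, $n$ is large.

### A. Proof of Theorem III.1

The following deterministic lemma is the source of the exponent.

**Lemma V.1.** *Let $0<\tau\le1/4$, $b>0$ and $w=b/\tau^2$. Let $N\ge1$ be an integer and $R^2=1-\tau/N$. Suppose $\mathbf F,\mathbf p_0,\dots,\mathbf p_{N-1}$ are holomorphic near $|z|\le R$, take values in $\mathbb C^M$, and satisfy*

$$\mathbf F^T\mathbf p_i=z^i,\qquad\langle|\mathbf F|^2\rangle_r\le\frac b{1-r^2}\quad(r\le R).$$

*Then*

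$$(1-2\tau)\log N\le\Big\langle\log\Big(1+\frac{wN}{|\mathbf F|^2}\Big)\Big\rangle_R+(M-1)\log\Big(1+w\sum_{i<N}\langle|\mathbf p_i|^2\rangle_R\Big).$$

*Proof:* Put $\Sigma_i=I+w\sum_{j<i}\mathbf p_j\mathbf p_j^*$ and $\Psi_i(r)=\langle\log\det\Sigma_i\rangle_r$. By the Cauchy–Binet formula, $\det\Sigma_i$ is a sum of squared moduli of holomorphic functions. Its logarithm is therefore subharmonic, so $\Psi_i$ is nondecreasing in $r$.

Since $\mathbf F^T\Sigma_i\bar{\mathbf F}\le|\mathbf F|^2+wi$, the Cauchy–Schwarz inequality gives

$$\frac{\det\Sigma_{i+1}}{\det\Sigma_i}=1+w\,\mathbf p_i^*\Sigma_i^{-1}\mathbf p_i\ge1+\frac{w|z|^{2i}}{|\mathbf F|^2+wi}.$$

Let $r_i^2=1-\tau/(i+1)$. Then $r_i^{2i}\ge1-\tau$ and $\langle|\mathbf F|^2\rangle_{r_i}\le w\tau(i+1)$. The logarithm of the right side above is convex and decreasing in $|\mathbf F|^2$. By Jensen's inequality,

$$\Psi_{i+1}(r_i)-\Psi_i(r_i)\ge\log\Big(1+\frac{1-\tau}{(1+\tau)(i+1)}\Big)\ge(1-2\tau)\log\frac{i+2}{i+1}.$$

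The radii increase to $r_{N-1}=R$, and $\Psi_0=0$. Summing gives $\Psi_N(R)\ge(1-2\tau)\log N$.

For an upper bound, apply Hadamard's inequality in an orthonormal basis whose first vector is $\bar{\mathbf F}/|\mathbf F|$:

$$\det\Sigma_N\le\Big(1+\frac{wN}{|\mathbf F|^2}\Big)\Big(1+w\sum_i|\mathbf p_i|^2\Big)^{M-1}.$$

Take logarithms, average over $|z|=R$, and use Jensen's inequality once more. ■

In this subsection, we delete $B_k^\#$ from $\mathbf F$ whenever $m_k=1$, so that $\mathbf F$ has $M$ components. Let $B$ be the polynomial of a longest cell, whose length is $m\ge n/\log n$. Set

$$S=\lfloor m/\log^2n\rfloor,\qquad N=\lfloor m/\log^5n\rfloor,\qquad\tau=1/\log n.$$

By (5), the growth hypothesis of the lemma holds with $b=C\log^2n$. Define $w$ and $R$ accordingly.

*Step 1: Two properties of the signal.* With probability $1-O(1/\log n)$,

$$\|gB\|^2\ge\tfrac m2\|g\|^2\quad\text{for all trigonometric polynomials }g\text{ of degree at most }S, \tag{6}$$

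$$\big\langle\log(1+wN/|B|^2)\big\rangle_R\le\log(w\log^2n). \tag{7}$$

For (6), only the lags of $|B|^2$ up to $2S$ matter. Write this truncation as $\|B\|^2+u(z)$. For fixed $z\in\mathbb T$, $u(z)$ is a Gaussian quadratic form with zero diagonal. Its operator norm is at most $4S$, and its squared Frobenius norm is at most $4Sm$. The Hanson–Wright inequality [18] gives $\mathbb P(|u(z)|>m/8)\le2e^{-cm/S}$. A grid of $O(S)$ points and Bernstein's inequality then give $\|u\|_\infty\le m/4$. Also $\|B\|^2\ge3m/4$, except with exponentially small probability.

For (7), the Gaussian variable $B(z)$ has variance at least $N/2$ on $|z|=R$. Hence $\mathbb E\langle(1+wN/|B|^2)^{1/2}\rangle_R\le C\sqrt w$. Apply Markov's and Jensen's inequalities.

The rest of the proof uses only (5)–(7) and $\mathbf F(0)\ne0$.

*Step 2: Directions that barely change the data.* Let $d_{lk}$ be the value of mask $l$ on cell $k$, so that $X_l=\sum_kd_{lk}z^{n_{k-1}}B_k$. By Cauchy–Schwarz and (5),

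$$\frac{|X_l|^2}{\|d_l\|_2^2}\le\sum_k\frac{|B_k|^2}{m_k}\le C\log^2n\quad\text{on }\mathbb T. \tag{8}$$

Together with (2), this gives $\|\mathcal D_{\mathbf x}\mathbf h\|^2\le C\log^2n\,\|\mathbf h\|^2$. In particular, $\Lambda\ge c/\log^2n$.

For $\mathbf q\in\mathbb C^S$, put $\phi=\sum_{j<S}q_jz^{-j-1}$ and $\psi=\phi-\bar\phi$. Write $\psi B_k=h_k+e_k$, where $h_k$ contains the powers $0,\dots,m_k-1$ and $e_k$ contains the rest. Then

$$\|e_k\|^2=\|P_-(\phi B_k)\|^2+\|P_-(\phi B_k^\#)\|^2.$$

The two terms are equal when $m_k=1$. Therefore $\sum_k\|e_k\|^2\le2G(\mathbf q)$, where

$$G(\mathbf q)=\|P_-(\phi\mathbf F)\|^2.$$

This Hermitian form is positive definite because $\mathbf F(0)\ne0$. Let $V=\operatorname{tr}G^{-1}$, with the trace taken over $\mathbb C$.

The masked transform of $\mathbf h=(h_k)$ is $\psi X_l-\sum_kd_{lk}z^{n_{k-1}}e_k$. Since $\psi$ is purely imaginary, the first term does not contribute to $\mathcal D_{\mathbf x}\mathbf h$. By (2) and (8),

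$$\|\mathcal D_{\mathbf x}\mathbf h\|^2\le C\log^3n\;G(\mathbf q).$$

On the other hand, apply (6) to $g=\psi-\mathrm it$ for real $t$. Since $\psi$ has mean zero,

$$\|\mathbf h-\mathrm it\mathbf x\|^2\ge m|\mathbf q|^2-2G(\mathbf q).$$

Let $\mathcal H\mathbf q$ be the projection of $\mathbf h$ onto $(\mathrm i\mathbf x)^\perp$. We may assume that $J$ is nonsingular. The last two displays give, for the real Frobenius norm,

$$2mV-4S\le\|\mathcal HG^{-1/2}\|_F^2\le\|J^{-1/2}\|_F^2\,\|J^{1/2}\mathcal HG^{-1/2}\|_{\rm op}^2\le Cn\Lambda\log^3n.$$

Combining this with $\Lambda\ge c/\log^2n$, we obtain

$$1+V\le\Lambda\log^Cn. \tag{9}$$

*Step 3: Applying the lemma.* If $V>n$, then (9) proves the theorem. So assume $V\le n$.

Let $T\mathbf q=P_-(\phi\mathbf F)$, so that $G=T^*T$. The coefficient of $z^{-k-1}$ in $T\mathbf q$ is $\sum_{j\ge k}q_j\mathbf F[j-k]$. Read row $i$ of $T^+$ as the coefficient list of a vector polynomial $\tilde{\mathbf p}_i$ of degree less than $S$. The identities $T^+T=I$ and $\|T^+\|_F^2=V$ become

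$$\mathbf F^T\tilde{\mathbf p}_i\equiv z^i\pmod{z^S},\qquad\sum_i\|\tilde{\mathbf p}_i\|^2=V.$$

We have $\|\tilde{\mathbf p}_i\|_\infty\le\sqrt{SV}\le n$. The maximum principle therefore gives $|\mathbf F^T\tilde{\mathbf p}_i-z^i|\le n^3|z|^S$ on $\mathbb D$. Moreover, $R^{S-N}\le e^{-c\log^2n}$.

For $i<N$, the polynomial $z^{-i}\mathbf F^T\tilde{\mathbf p}_i$ is thus within $1/2$ of $1$ on $|z|\le R$. Divide $\tilde{\mathbf p}_i$ by this polynomial to obtain $\mathbf p_i$. Then $\mathbf F^T\mathbf p_i=z^i$ and $\sum_i\langle|\mathbf p_i|^2\rangle_R\le4V$. Lemma V.1 and (7) give

$$(1+4wV)^{M-1}\ge\frac{N^{1-2\tau}}{w\log^2n}\ge\frac n{\log^Cn}.$$

Together with (9), this proves the theorem. ■

### B. Proof of Theorem III.2

Now $M=2K\ge4$, and we may assume that $\epsilon$ is small. For Hermitian $\mathbf Z$, define a $K\times K$ matrix function by

$$\mathcal S(\mathbf Z)_{ab}=\sum_{i,j<m}Z_{n_{a-1}+i,\,n_{b-1}+j}\,z^{i-j}.$$

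Thus $\mathcal S(\mathbf x\mathbf x^*)=\mathbf B\mathbf B^*$ on $\mathbb T$.

The single-cell slits measure the diagonal of $\mathcal S(\mathbf Z)$. For $a<b$, combine the unscaled intensities of the slits $[a,b]$, $[a+1,b]$, $[a,b-1]$ and $[a+1,b-1]$ with signs $+,-,-,+$. The result is $2\operatorname{Re}(z^{(b-a)m}\mathcal S(\mathbf Z)_{ba})$. The function in parentheses has only positive powers, so it can be read off. Hence

$$\|\mathcal S(\mathbf Z)\|^2\le Cm\|\mathcal A(\mathbf Z)\|^2. \tag{10}$$

Let $\mathcal N$ be a standard Gaussian vector in the space of Hermitian matrix trigonometric polynomials of degree less than $m$. Suppose a real-linear map $\mathcal L$, with values in $L^2(\mathbb T;\mathbb C^K)$, satisfies

$$\mathcal L(\mathbf h\mathbf B^*+\mathbf B\mathbf h^*)\in\mathbf h+\mathrm i\mathbb R\mathbf B\quad\text{for all }\mathbf h\in\mathbb C^n. \tag{11}$$

The pseudoinverse has the smallest Frobenius norm among left inverses. So (10) implies $\Lambda\le C\,\mathbb E_{\mathcal N}\|\mathcal L\mathcal N\|^2$. We now construct such a map.

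*Step 1: A left inverse.* Almost surely, the components of $\mathbf F$ have no common zero. The Euclidean algorithm then gives a polynomial matrix $[\mathbf p\ \ E]$ of determinant one with $\mathbf F^T\mathbf p=1$ and $\mathbf F^TE=0$. The maximal minors of $E$ are the entries of $\mathbf F$ up to sign, so $\det(E^*E)=|\mathbf F|^2$.

The matrix Fejér–Riesz theorem [19] states that a matrix trigonometric polynomial that is positive definite on $\mathbb T$ equals $Q^*Q$ there, with $Q$ polynomial and invertible on $\overline{\mathbb D}$. Apply it to $E^*E$, and put $\Theta=EQ^{-1}$ and $\Omega=\det Q$. On $\mathbb T$, we have $\Theta^*\Theta=I$ and $|\Omega|=|\mathbf F|$. On $\overline{\mathbb D}$, the columns of $\Theta$ form a basis of $\ker\mathbf F^T$, and

$$\det(\Theta^*\Theta)=|\mathbf F|^2/|\Omega|^2. \tag{12}$$

Let $\mathbf v=\bar{\mathbf F}/|\mathbf F|^2$. Since $\mathbf F^T(\mathbf p-\mathbf v)=0$, there is a smooth function $\mathbf g$ on $\overline{\mathbb D}$ with $\mathbf p=\mathbf v+\Omega\Theta\mathbf g$. For $i\ge0$, define on $\mathbb T$

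$$\mathbf p_i=z^i\mathbf p-\Omega\Theta P_+(z^i\mathbf g)=z^i\mathbf v+\Omega\Theta P_-(z^i\mathbf g).$$

The first expression shows that $\mathbf p_i$ has no negative powers and that $\mathbf F^T\mathbf p_i=z^i$.

Given a Hermitian matrix function $\Delta$ on $\mathbb T$, set

$$\mathbf r=\Big(I-\frac{\mathbf B\mathbf B^*}{2|\mathbf B|^2}\Big)\frac{\Delta\mathbf B}{|\mathbf B|^2},\qquad\mathbf s=(\mathbf r,-z^{m-1}\bar{\mathbf r}),\qquad q_i=\langle z\,\mathbf p_i^T\mathbf s\rangle.$$

With $\phi=\sum_{i\ge0}q_iz^{-i-1}$, define $\mathcal L\Delta=\mathbf r-(\phi-\bar\phi)\mathbf B$.

To check (11), let $\Delta=\mathbf h\mathbf B^*+\mathbf B\mathbf h^*$. Then $\mathbf r=\mathbf h+\psi\mathbf B$, where $\psi=\mathrm i\operatorname{Im}(\mathbf h^*\mathbf B)/|\mathbf B|^2$. Hence $\mathbf s=(\mathbf h,-\mathbf h^\#)+\psi\mathbf F$, which gives $q_i=\langle z^{i+1}\psi\rangle$. Therefore $\psi-(\phi-\bar\phi)$ is an imaginary constant, as required.

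For arbitrary Hermitian $\Delta$, we have $|\mathbf r|\le|\Delta|/|\mathbf B|$, so $|\Omega||\mathbf s|\le2|\Delta|$. Also $\mathbf B^*\mathbf r$ is real, which gives $\mathbf v^T\mathbf s=0$. The second expression for $\mathbf p_i$ now yields $|q_i|\le2\|P_-(z^i\mathbf g)\|\,\|\Delta\|$. Treating the real and imaginary parts of $q_i$ separately,

$$\sum_i\mathbb E_{\mathcal N}|q_i|^2\le8\sum_i\|P_-(z^i\mathbf g)\|^2=8\sum_{j\ge1}j\,|\langle z^j\mathbf g\rangle|^2.$$

Green's formula gives $\langle z^j\mathbf g\rangle=\pi^{-1}\int_{\mathbb D}z^{j-1}\bar\partial\mathbf g\,dA$. The functions $\sqrt j\,z^{j-1}$ are orthonormal for $dA/\pi$, so Bessel's inequality applies. Finally, $\mathbb E|\mathcal N(z)|^2=K^2(2m-1)$. We conclude that

$$\Lambda\le C\Big\langle\frac m{|\mathbf B|^2}\Big\rangle+C\|\mathbf B\|_\infty^2\int_{\mathbb D}\Phi\,dA,\qquad\Phi=|\bar\partial\mathbf g|^2. \tag{13}$$

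Let $\mathbf F'_\perp$ be the component of $\mathbf F'$ orthogonal to $\mathbf F$. Direct differentiation gives $|\bar\partial\mathbf v|=|\mathbf F'_\perp|/|\mathbf F|^2$. Since $\Omega\Theta\,\bar\partial\mathbf g=-\bar\partial\mathbf v$,

$$\Phi\le\frac{\|\Theta^+\|_{\rm op}^2}{|\Omega|^2}\cdot\frac{|\mathbf F'_\perp|^2}{|\mathbf F|^4}. \tag{14}$$

*Step 2: The Schur algorithm.* Fix $a\in\mathbb D$, and put

$$\kappa=1-|a|^2,\qquad\varphi(z)=\frac{z+a}{1+\bar az},\qquad\tilde{\mathbf F}(z)=\frac{\sqrt\kappa}{1+\bar az}\mathbf F(\varphi(z)).$$

Choose a unitary $U_0$, depending only on $\tilde{\mathbf F}(0)$, so that $\mathbf F^{(0)}=U_0\tilde{\mathbf F}$ has value $(\delta_0,\mathbf 0)$ at the origin, with $\delta_0>0$.

Suppose $\mathbf F^{(j)}(0)=(\delta_j,\mathbf 0)$. Divide the last $M-1$ components of $\mathbf F^{(j)}$ by $z$, and call the new value at the origin $(\delta_j,\boldsymbol\gamma_{j+1})$. Apply a unitary $U_{j+1}$, depending only on this value, to obtain $\mathbf F^{(j+1)}$ with $\mathbf F^{(j+1)}(0)=(\delta_{j+1},\mathbf 0)$ and $\delta_{j+1}>0$. Then

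$$\delta_{j+1}^2=\delta_j^2+|\boldsymbol\gamma_{j+1}|^2,\qquad\delta_0^2=\kappa|\mathbf F(a)|^2,\qquad|\boldsymbol\gamma_1|^2=\kappa^3|\mathbf F'_\perp(a)|^2.$$

Let $\mathbf u$ be holomorphic near $\overline{\mathbb D}$ with $\tilde{\mathbf F}^T\mathbf u=0$, and put $\mathbf u^{(0)}=\bar U_0\mathbf u$. The relation $(\mathbf F^{(j)})^T\mathbf u^{(j)}=0$ forces $\mathbf u^{(j)}(0)$ to have the form $(0,\boldsymbol\omega_j)$. Divide the first component of $\mathbf u^{(j)}$ by $z$ and multiply by $\bar U_{j+1}$ to obtain $\mathbf u^{(j+1)}$. This preserves both the relation and the $L^2$ norm.

Before the multiplication, the value at the origin must be $(-\boldsymbol\gamma_{j+1}^T\boldsymbol\omega_j/\delta_j,\ \boldsymbol\omega_j)$. Consequently,

$$|\boldsymbol\omega_{j+1}|^2=|\boldsymbol\omega_j|^2+|\boldsymbol\gamma_{j+1}^T\boldsymbol\omega_j|^2/\delta_j^2. \tag{15}$$

Thus $\boldsymbol\omega_s=A_s\boldsymbol\omega_0$, where the $(M-1)\times(M-1)$ matrix $A_s$ depends only on the Taylor coefficients of $\tilde{\mathbf F}$ up to order $s$. By (15), $|\det A_s|^2=\delta_s^2/\delta_0^2$.

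Take $\mathbf u=(\Theta\circ\varphi)\mathbf c$ for a constant vector $\mathbf c$. Then $\|\mathbf u\|=|\mathbf c|$ and $\boldsymbol\omega_0=Y\mathbf c$, where $Y$ is a square matrix with the same singular values as $\Theta(a)$. Since $|\boldsymbol\omega_s|\le\|\mathbf u\|$, the matrix $A_sY$ is a contraction. By (12),

$$|\det(A_sY)|^2=\frac{\delta_s^2}{\kappa|\Omega(a)|^2}.$$

The least singular value of a contraction is at least the modulus of its determinant. Hence $\|Y^{-1}\|_{\rm op}\le\|A_s\|_{\rm op}/|\det(A_sY)|$. Substituting in (14), we obtain, for every $s\ge0$,

$$\Phi(a)\le\Phi_s:=\frac{|\boldsymbol\gamma_1|^2\,\|A_s\|_{\rm op}^2}{\delta_0^4\,\delta_s^2}. \tag{16}$$

*Step 3: Independent Gaussian coefficients.* Suppose for now that the Taylor coefficients of $\tilde{\mathbf F}$ are independent $\mathcal{CN}(0,I_M)$ vectors. Fix $\beta=1/(M-1)+\epsilon$. We claim that $\|\Phi_s\|_{L^{5/4}}\le Cs^{\beta-1}$ for all large $s$.

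Conditionally on $\tilde{\mathbf F}(0),\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_j$, the coefficients of positive order in $\mathbf F^{(j)}$ are independent standard Gaussian vectors. This follows by induction: one step reveals $M-1$ scalar coefficients, regroups the others, and applies a unitary determined by what has been revealed. Therefore the $\boldsymbol\gamma_j$ are independent $\mathcal{CN}(0,I_{M-1})$ vectors, independent of $\tilde{\mathbf F}(0)$. In particular, $\delta_j^2$ has the Gamma law with shape $M+j(M-1)$.

Let $j_*\ge1$ be the least index such that $\delta_j^2\ge j/\beta$ for all $j\ge j_*$. Since $1/\beta<M-1$, Chernoff's bound shows that $j_*$ has an exponential tail. It follows that $\delta_{j_*}$ has moments of all orders.

For a fixed unit vector $\boldsymbol\omega_0$, the variables $\xi_{j+1}=|\boldsymbol\gamma_{j+1}^T\boldsymbol\omega_j|^2/|\boldsymbol\omega_j|^2$ are independent standard exponentials. For $j<j_*$, use $1+\xi_{j+1}/\delta_j^2\le\delta_{j+1}^2/\delta_j^2$. Then (15) gives

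$$|A_s\boldsymbol\omega_0|^2\le\frac{\delta_{j_*}^2}{\delta_0^2}\prod_{j=1}^{s-1}\Big(1+\frac{\beta\xi_{j+1}}j\Big).$$

For each fixed integer $k$, we have $\mathbb E(1+\beta\xi/j)^k=1+k\beta/j+O(j^{-2})$. So the product has $L^k$ norm $O(s^\beta)$. Summing over an orthonormal basis of vectors $\boldsymbol\omega_0$, we get

$$\Phi_s\le\delta_0^{-6}\,\delta_{j_*}^4\,\delta_s^{-2}\,\Pi_s,\qquad\|\Pi_s\|_{L^{100}}\le Cs^\beta.$$

Since $M\ge4$, we have $\delta_0^{-6}\in L^{13/10}$. For large $s$, we also have $\|\delta_s^{-2}\|_{L^{100}}\le C/s$. The claim follows from Hölder's inequality, because $10/13+3/100<4/5$.

*Step 4: The interior of the disc.* Put $t=m(1-|a|)$ and $s=\lfloor t/10\rfloor$. We compare the true coefficients of $\tilde{\mathbf F}$ with those of Step 3.

The map $\mathbf F\mapsto\tilde{\mathbf F}$ is unitary on the Hardy space. The $j$th coefficient of $\tilde{\mathbf F}$ is $\langle\mathbf F\,\bar\ell_j\rangle$, where

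$$\ell_j(z)=\frac{\sqrt\kappa}{1-\bar az}\Big(\frac{z-a}{1-\bar az}\Big)^j$$

are orthonormal. Let $\eta=(1-|a|)/2$ and consider the circle $|z|=1+\eta$. There $|1-\bar az|\ge\eta$ and

$$|z-a|^2-|1-\bar az|^2=\kappa(|z|^2-1)\le12\eta^2.$$

So the quotient in $\ell_j$ has modulus at most $4$. The prefactor has mean square $\kappa/(1-|a|^2(1+\eta)^2)\le4$. With $m'=\lfloor m/2\rfloor$, it follows for $j\le s$ that

$$\sum_{i\ge m'}|\ell_j[i]|^2\le4\cdot16^s(1+\eta)^{-2m'}\le Ce^{-t/10}.$$

The first $m'$ coefficients of $\mathbf F$ are independent $\mathcal{CN}(0,I_M)$ vectors, since they involve distinct samples of $\mathbf x$. Extend them with fresh variables to an infinite independent sequence. Pairing this sequence with the $\ell_j$ gives exactly the law of Step 3. For $j\le s$, each pairing differs from the true coefficient by at most $Ce^{-t/20}$ in $L^2$.

The true coefficients up to order $s$ therefore form a centered real Gaussian vector with covariance $\frac12(I+\Xi)$, where $\|\Xi\|_F\le Cte^{-t/20}$. Let $\lambda$ run over the eigenvalues of $\Xi$. Under the law of Step 3, the density of the true law has fifth moment

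$$\prod_\lambda(1+\lambda)^{-2}(1-4\lambda)^{-1/2}=\exp\big(O(\|\Xi\|_F^2)\big),$$

provided that $t$ is large. By Hölder's inequality and (16), there is a constant $t_1$ such that

$$\mathbb E\,\Phi(a)\le Ct^{\beta-1}\qquad(t\ge t_1).$$

The annulus between depths $t$ and $t+dt$ has area at most $2\pi\,dt/m$. Therefore

$$m\,\mathbb E\int_{t\ge t_1}\Phi\,dA\le Cm^\beta.$$

*Step 5: The boundary layer.* Let $t\le t_1$ and $\zeta=|\mathbf F(a)|^2/m$. On the event (5), Bernstein's inequality and (16) with $s=0$ give

$$\Phi(a)\le\frac{|\mathbf F'(a)|^2}{|\mathbf F(a)|^6}\le C\zeta^{-3}\log n.$$

With $r=|a|$, the two vectors $(r^j\pm r^{m-1-j})_{j<m}$ are orthogonal. Their squared norms are at least $cm$ and $cmt^2$, respectively. Applying the parallelogram identity to $|B_k(a)|^2+|B_k^\#(a)|^2$ gives

$$\zeta\ge c(\Gamma_1+t^2\Gamma_2),$$

where $\Gamma_1,\Gamma_2$ are independent Gamma variables of shape $K$.

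If $K\ge3$, use $\zeta^{-3}\le Ct^{-1/2}\Gamma_1^{-11/4}\Gamma_2^{-1/4}$. This gives $\int_0^{t_1}\mathbb E\zeta^{-3}dt\le C$.

If $K=2$, put $\mu=n^{-1/3-\epsilon}$ and $t_0=\mu/\log n$. On the event (5), the function $\mathbf B/\sqrt m$ is $Cm\sqrt{\log n}$-Lipschitz on $\overline{\mathbb D}$. For $z\in\mathbb T$, we have $\mathbb P(|\mathbf B(z)|\le2\mu\sqrt m)\le C\mu^4$. A union bound over $Cm\sqrt{\log n}/\mu$ grid points shows that $\min_{\mathbb T}|\mathbf B|\ge\mu\sqrt m$ with probability tending to one. We restrict to this event and (5), and consider two ranges.

- For $t\le t_0$, we have $\zeta\ge\mu^2/4$. Hence $\zeta^{-3}\le C\mu^{-2-2\epsilon}\Gamma_1^{-2+\epsilon}$.
- For $t\ge t_0$, we use $\zeta^{-3}\le Ct^{-2-2\epsilon}\Gamma_1^{-2+\epsilon}\Gamma_2^{-1-\epsilon}$.

The expected integral of these bounds over $t$ is at most

$$Ct_0\mu^{-2-2\epsilon}+Ct_0^{-1-2\epsilon}\le n^{1/3+O(\epsilon)}.$$

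In both cases, Step 4 and Markov's inequality give $m\int_{\mathbb D}\Phi\,dA\le n^{1/(2K-1)+O(\epsilon)}$ with probability tending to one. The first term of (13) has bounded expectation, since $\mathbb E(m/|\mathbf B|^2)=1/(K-1)$. Insert these bounds and (5) into (13), and rescale $\epsilon$. ■

### C. Proof of Theorem III.3

The following hold with probability tending to one: the bounds (5), $\|\mathbf x\|^2\ge n/2$, $\|\boldsymbol\nu\|\le n$, and $\Lambda\le n$. The last implies $J\succcurlyeq n^{-2}I$.

We may also assume that $|\mathbf B|$ and $|\mathbf B^\#|$ are at least $n^{-3}$ on $\overline{\mathbb D}$. Indeed, both vectors are $n^2$-Lipschitz there. At a fixed point, each has modulus at most $2n^{-3}$ with probability $O(n^{-12})$. A union bound over a grid of $O(n^{10})$ points suffices.

The corona theorem [14, Ch. VIII] states the following. If $\mathbf b$ is holomorphic with values in $\mathbb C^K$ and $\delta\le|\mathbf b|\le1$ on $\mathbb D$, then $\mathbf f^T\mathbf b=1$ for some holomorphic $\mathbf f$ with $\|\mathbf f\|_\infty\le C\delta^{-C}$. Thus both $\mathbf B$ and $\mathbf B^\#$ have such left inverses of norm at most $n^C$.

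We use the $K$-cell version of the dual certificate in [8]. Define $\mathbf W\succcurlyeq0$ by

$$\mathbf u^*\mathbf W\mathbf u=\big\langle|\mathbf B|^2|\mathbf u|^2-|\mathbf B^*\mathbf u|^2\big\rangle.$$

Then $\mathbf W\mathbf x=0$, and $\operatorname{tr}(\mathbf W\mathbf Z)=\langle\operatorname{tr}[(|\mathbf B|^2I-\mathbf B\mathbf B^*)\mathcal S(\mathbf Z)]\rangle$. By (10), $|\operatorname{tr}(\mathbf W\mathbf Z)|\le n^C\|\mathcal A(\mathbf Z)\|$.

To bound the spectral gap of $\mathbf W$, write $\mathbf u=\chi\mathbf B+\mathbf e$ on $\mathbb T$, with $\mathbf e\perp\mathbf B$ pointwise. Then $\|\mathbf e\|^2\le n^6\,\mathbf u^*\mathbf W\mathbf u$. If $\mathbf f$ is the left inverse of $\mathbf B$, then $\chi=\mathbf f^T\mathbf u-\mathbf f^T\mathbf e$, so $\|P_-\chi\|\le n^C\|\mathbf e\|$. The same argument applied to $\mathbf u^\#$ and $\mathbf B^\#$ bounds $\|P_-\bar\chi\|$. Hence $\|\mathbf u-\langle\chi\rangle\mathbf x\|\le n^C\|\mathbf e\|$. This proves $\mathbf W\succcurlyeq n^{-C}\mathbf P$, where $\mathbf P=I-\mathbf x\mathbf x^*/\|\mathbf x\|^2$.

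Let $\mathbf x\mathbf x^*+\mathbf H$ minimize (3). Then $\|\mathcal A(\mathbf H)\|\le2n\sigma$. Decompose

$$\mathbf H=\mathbf h\mathbf x^*+\mathbf x\mathbf h^*+\mathbf{PHP},\qquad\mathbf h\in(\mathrm i\mathbf x)^\perp.$$

Since $\mathbf{PHP}\succcurlyeq0$, the certificate gives $\operatorname{tr}(\mathbf{PHP})\le n^C\sigma$. It follows that $\|\mathcal D_{\mathbf x}\mathbf h\|\le n^C\sigma$. The bound on $J$ then gives $\|\mathbf H\|_F\le n^C\sigma$, and therefore $\operatorname{dist}(\mathbf x_0,\mathbf x)\le n^C\sigma$.

Choose the phase of $\mathbf x$ so that $\mathbf x_0^*\mathbf x\ge0$, and put $\mathbf k=\mathbf x-\mathbf x_0\in(\mathrm i\mathbf x_0)^\perp$. Then

$$\mathbf y-\mathcal A(\mathbf x_0\mathbf x_0^*)=\mathcal D_{\mathbf x_0}\mathbf k+\mathcal A(\mathbf k\mathbf k^*)+\sigma\boldsymbol\nu.$$

For $C_0$ large, $\mathcal D_{\mathbf x_0}$ has rank $2n-1$, and its nonzero singular values are at least $1/(2n)$. Matrices of equal rank satisfy $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ in operator norm [20]. Consequently,

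$$\operatorname{dist}(\hat{\mathbf x},\mathbf x)\le\sigma\|\mathcal D_{\mathbf x}^+\boldsymbol\nu\|+n^C\sigma^2.$$

The norm $\|\mathcal D_{\mathbf x}^+\boldsymbol\nu\|$ does not depend on the phase chosen for $\mathbf x$. Its mean square given $\mathbf x$ is $n\Lambda$. Markov's inequality and Theorem III.2, applied with $\epsilon/2$, finish the proof. ■

### D. Proof of Theorem III.4

Since $\rho\ge2$, we have $n_{k+1}\ge2n_k$. Hence $m_1=1$ and $m_k\le m_{k+1}\le4\rho m_k$.

Rescale the data of each slit, and discard the lags that are at least as large as its length. The single cells give estimates $I_k$ of $|B_k|^2$. Their noise variance at each point of $\mathbb T$ is at most $CK\sigma^2m_k^2$.

From the intensity of two adjacent cells, subtract the two single-cell intensities. Keep the positive powers and divide by $z^{m_k}$. This gives an estimate $Q_k$ of $B_{k+1}\overline{B_k}$, with noise variance at most $CK\sigma^2m_{k+1}^2$.

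Write $\operatorname{ph}(u)=u/|u|$. At the $n$th roots of unity, set

$$\hat B_k=\sqrt{\max(I_k,0)}\ \prod_{j<k}\operatorname{ph}(Q_j). \tag{17}$$

Estimate cell $k$ by the first $m_k$ entries of the inverse DFT of $\hat B_k$. Without noise, (17) equals $B_k\overline{\operatorname{ph}(x[0])}$. By Parseval's identity, it suffices to bound the mean square error of (17) at one frequency. There the variables $\xi_k=|B_k|^2/m_k$ are independent standard exponentials.

For the modulus, use $|\sqrt{\max(u+e,0)}-\sqrt u|^2\le\min(|e|,e^2/u)$. The mean square modulus error is at most

$$Cm_k\,\mathbb E\min\big(\sqrt K\sigma,\ K\sigma^2/\xi_k\big)\le Cm_kK\sigma^2\log(e/\sigma).$$

For the phases, use $|\operatorname{ph}(u+e)-\operatorname{ph}(u)|\le2\min(1,|e/u|)$. The mean square error of the $j$th phase factor, weighted by $|B_k|^2$, is at most

$$Cm_k\,\mathbb E\Big[\xi_k\min\Big(1,\frac{K\sigma^2\rho}{\xi_j\xi_{j+1}}\Big)\Big]\le Cm_kK\sigma^2\rho\log^2(e/\sigma).$$

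Both expectations are bounded by direct integration against the exponential densities. There are fewer than $K$ phase factors, so the triangle inequality costs at most a factor $K^2$. Summing over $k$ proves the theorem. ■
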